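\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Busemann score test for a preferred direction:\\
A short proof of the normal limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Banerjee, Biswas and Prusty
that the centered and studentized difference between the Busemann scores of
two von Mises samples is asymptotically standard normal. The original proof
evaluates the limiting variance and shows by cases that it is positive. We
replace that calculation by two observations. After a radial change of
coordinates, the gradient of the exponentiated score is a difference of two
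vectors of unequal length. A nonzero linear function of an observation has
positive variance because a line meets a circle at most twice. No Bessel
recurrence, information matrix or separate treatment of alignment and
opposition is needed. The proof allows any ratio of sample sizes. With a
short addition it gives convergence uniformly over bounded concentrations,
including zero.
\end{abstract}

\section{Introduction}
\subsection{A normal reference needs a positive variance}
An angular response is a point on the unit circle, and the von Mises family
describes it by a mean direction and a concentration \citep{mardia2000}. In
some studies one direction is known in advance to be the desirable outcome.
For astigmatism axes after cataract surgery, \citet{banerjee2026} place each
population in the Poincar\'e disk and score it by the Busemann function of
that direction. Their main theorem justifies a normal reference for the
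estimated difference of two scores divided by a sandwich standard error.

The estimator is a smooth function of sample means, so the probabilistic
tools are classical \citep{bhattacharya1978,vaart1998}. What has to be
established is that the first-order variance is not zero. This is a real
concern, since the angular derivative of the score vanishes when a population
points toward or away from the target. Indeed, the normal limit can fail
there if the two concentration estimates are pooled
\citep[Appendix~C.2]{banerjee2026}.

\subsection{Earlier work and the present argument}
The only earlier proof known to us is that of \citet{banerjee2026}. They
differentiate the score in both parameters, form its influence function and
obtain the second trigonometric moments from Bessel recurrences. This
expresses the variance as an angular term plus a concentration term. The
first is positive off the target axis, and the second is then evaluated on
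the axis.

The studentized limit does not involve the value of this variance, and we do
not compute it. We write the exponentiated score as
$\sqrt{1+\|w\|^2}-\xi^\top w$, where $w$ is a radial rescaling of the first
moment and $\xi$ is the preferred unit vector. The gradient
$w/\sqrt{1+\|w\|^2}-\xi$ cannot vanish, because its first term is shorter
than its second. The target axis plays no special role.

The ingredients are known. The expression in $w$ is the hyperboloid form of
the Busemann function; see \citet[Proposition~44]{bonet2024} and, in exactly
these coordinates, \citet{shi2026}. Busemann functions on hyperbolic space
have gradients of unit Riemannian length \citep{heintze1977}, and
\citet[Appendix~A.3]{banerjee2026} record a polar form of this identity.
Deducing a nonsingular covariance from the support is standard for
exponential families \citep{barndorff1978}. The first-moment parametrization
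is also used by \citet{banerjee2026}, who note in their Appendix~B.3 that it
accommodates other laws with positive definite covariance. Our contribution
is to combine these facts so that the variance calculation and the case
analysis drop out. No result of that paper is assumed.

Section~\ref{sec:population} defines the score and Section~\ref{sec:inference}
states the results. Section~\ref{sec:discussion} compares the two arguments.
Appendix~\ref{app:proofs} contains the proof of the theorem.
Appendix~\ref{app:zero} treats concentrations near zero and is not needed for
the theorem.

\section{Population representation and score}
\label{sec:population}
\subsection{Sampling model and first moment}
Consider two independent random samples $\Theta_{g1},\ldots,\Theta_{gn_g}$,
$g=1,2$, from the densities
\begin{equation}
 \frac{\exp\{\kappa_g\cos(\theta-\mu_g)\}}{2\pi I_0(\kappa_g)},\qquad
 I_0(\kappa)=\frac1{2\pi}\int_0^{2\pi}e^{\kappa\cos t}\,dt .
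 \label{eq:model}
\end{equation}
Put $u(\theta)=(\cos\theta,\sin\theta)^\top$,
$u_\perp(\theta)=(-\sin\theta,\cos\theta)^\top$ and $X_{gj}=u(\Theta_{gj})$.
Let $A=I_0'/I_0$, the usual ratio $I_1/I_0$. Differentiation under the
integral sign gives
\[
 A(\kappa)=E\cos(\Theta-\mu),\qquad A'(\kappa)=\Var\{\cos(\Theta-\mu)\}>0 .
\]
The law is uniform at $\kappa=0$ and concentrates at $\mu$ as
$\kappa\to\infty$. Hence $A$ maps $(0,\infty)$ onto $(0,1)$, and its inverse
is smooth with positive derivative. By symmetry about $\mu_g$,
\[
 m_g=E(X_{g1})=A(\kappa_g)u(\mu_g).
\]
The populations with positive concentration therefore correspond one to one
to the points of the punctured disk $M=\{m\in\mathbb R^2:0<\|m\|<1\}$.

\subsection{The score as a function of the moment}
Fix the preferred direction $\mu_0$ and write $\xi=u(\mu_0)$ and
$C=\kappa A(\kappa)$. \citet{banerjee2026} assign to a population the disk
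point $z=\sqrt C\,u(\mu)/(1+\sqrt{1+C})$ and the score
\begin{equation}
 \beta(\mu,\kappa)=\log\frac{\|\xi-z\|^2}{1-\|z\|^2}
 =\log\bigl\{\sqrt{1+C}-\sqrt C\cos(\mu-\mu_0)\bigr\}.
 \label{eq:score}
\end{equation}
The two forms agree because $1-\|z\|^2=2/(1+t)$ and $1+\|z\|^2=2t/(1+t)$ with
$t=\sqrt{1+C}$. Define $F$ on $M$ by
\begin{equation}
 F\{A(\kappa)u(\mu)\}=\beta(\mu,\kappa).
 \label{eq:F}
\end{equation}
The contrast of interest is
$\Delta_\beta=\beta(\mu_1,\kappa_1)-\beta(\mu_2,\kappa_2)=F(m_1)-F(m_2)$.

\section{Asymptotic inference for the score contrast}
\label{sec:inference}
\subsection{Separate fits}
The sample mean and covariance in group $g$ are
\[
 \widehat m_g=\frac1{n_g}\sum_{j=1}^{n_g}X_{gj},\qquad
 \widehat\Sigma_g=\frac1{n_g}\sum_{j=1}^{n_g}X_{gj}X_{gj}^\top
 -\widehat m_g\widehat m_g^\top .
\]
When $\widehat m_g\in M$, the likelihood estimates solve
$A(\widehat\kappa_g)u(\widehat\mu_g)=\widehat m_g$. Substituting them in the
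contrast gives $\widehat\Delta_\beta=F(\widehat m_1)-F(\widehat m_2)$.

\subsection{First-order regularity}
\begin{proposition}[No critical points]
\label{prop:regular}
The function $F$ is smooth and $\nabla F(m)\ne0$ for every $m\in M$. If
$\Sigma$ is the covariance matrix of a law on the unit circle whose support
has at least three points, then $\nabla F(m)^\top\Sigma\,\nabla F(m)>0$.
\end{proposition}
Appendix~\ref{app:regular} proves this. The proposition applies to empirical
distributions as well as to the populations.

\subsection{Sandwich standard error}
The standard error of \citet{banerjee2026} is given by
\begin{equation}
 \widehat s_\beta^2=\frac{\widehat\sigma_1^2}{n_1}
 +\frac{\widehat\sigma_2^2}{n_2},\qquad
 \widehat\sigma_g^2=\widehat q_g^\top\widehat\Sigma_g\widehat q_g,\qquad
 \widehat q_g=\left.\left\{\frac{\partial_\mu\beta}{A(\kappa)}u_\perp(\mu)
 +\frac{\partial_\kappa\beta}{A'(\kappa)}u(\mu)\right\}
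 \right|_{(\widehat\mu_g,\widehat\kappa_g)} .
 \label{eq:se}
\end{equation}
The chain rule in \eqref{eq:F} gives
$\partial_\mu\beta=A\,u_\perp^\top\nabla F$ and
$\partial_\kappa\beta=A'\,u^\top\nabla F$. Since $u$ and $u_\perp$ are
orthonormal,
\begin{equation}
 \widehat q_g=\nabla F(\widehat m_g).
 \label{eq:q}
\end{equation}

\subsection{Limit distribution}
\begin{theorem}[Normal limit for the studentized contrast]
\label{thm:normal}
In model \eqref{eq:model}, fix any directions $\mu_1,\mu_2$ and any
concentrations $\kappa_1,\kappa_2>0$. As $\min(n_1,n_2)\to\infty$, the ratio
below is defined with probability tending to one, and
\[
 \frac{\widehat\Delta_\beta-\Delta_\beta}{\widehat s_\beta}
 \Rightarrow N(0,1).
\]
In particular, $\widehat\Delta_\beta/\widehat s_\beta\Rightarrow N(0,1)$
whenever $\Delta_\beta=0$.
\end{theorem}
Appendix~\ref{app:normal} proves the theorem. It is the result in Section~3.4
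of \citet{banerjee2026}, without their assumption that $n_1/(n_1+n_2)$ has a
limit in $(0,1)$. Equal concentrations, $\mu_g=\mu_0$ and $\mu_g=\mu_0+\pi$
are all allowed. The asymptotic level of their test and the coverage of the
interval $\widehat\Delta_\beta\pm z_{1-\alpha/2}\widehat s_\beta$ follow at
once.

\subsection{Existence and scope}
\label{sec:scope}
The ratio in fact exists almost surely once $n_1,n_2\ge3$. The observations
are almost surely distinct, so $\|\widehat m_g\|<1$. The event
$\widehat m_g=0$ has probability zero, since it determines the last
observation from the others. Proposition~\ref{prop:regular}, applied to the
empirical law, then gives $\widehat\sigma_g>0$.

This reasoning also holds at $\kappa_g=0$, where \eqref{eq:score} gives the
score zero. \citet[Section~3.5]{banerjee2026} make no claim of uniformity
near that value. The coordinates used here extend smoothly through it.

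\begin{corollary}[Uniformity over bounded concentrations]
\label{cor:uniform}
Let $\Phi$ be the standard normal distribution function. For each $K<\infty$,
as $\min(n_1,n_2)\to\infty$,
\[
 \sup_{\mu_1,\mu_2}\ \sup_{0\le\kappa_1,\kappa_2\le K}\ \sup_{x\in\mathbb R}
 \left|P\left(\frac{\widehat\Delta_\beta-\Delta_\beta}{\widehat s_\beta}
 \le x\right)-\Phi(x)\right|\longrightarrow0 .
\]
\end{corollary}
The additional argument is in Appendix~\ref{app:zero}. By contrast, the Wald
test for the mean direction itself loses its usual null limit near the
uniform law \citep{paindaveine2017}.

\section{Discussion}
\label{sec:discussion}
Both proofs use $A'>0$, a first-order expansion, the central limit theorem
and consistent studentization. They differ in the part specific to this
statistic, as Table~\ref{tab:compare} shows.

\begin{table}[!htbp]
\centering\small
\caption{Steps in the original proof and their replacements. Locations in the
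left column refer to \citet{banerjee2026}.}
\label{tab:compare}
\begin{tabular}{p{.53\linewidth}p{.39\linewidth}}
\toprule
Original proof & Present proof\\
\midrule
Explicit angular and concentration derivatives of the score, and the
derivative of the hyperbolic radius (Section~3.2)
& The gradient of $\sqrt{1+\|w\|^2}-\xi^\top w$\\[4pt]
Separate arguments on and off the target axis (Appendix~B.2)
& The inequality $\|w\|<\sqrt{1+\|w\|^2}$\\[4pt]
Bessel recurrences, Fisher information and the reduction of the variance to a
sum of two squares (Appendices~A.1 and~B.1)
& A line meets a circle at most twice\\
\bottomrule
\end{tabular}
\end{table}

Appendix~\ref{app:proofs} uses only two properties of each sampling law: its
first moment lies in $M$, and its support has at least three points. The
theorem therefore holds for independent random samples from any two such
laws, with target $F(m_1)-F(m_2)$.

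The argument gives no closed form for the limiting variance. The formula of
\citet{banerjee2026} remains useful for power calculations.
Corollary~\ref{cor:uniform} gives no rate of convergence and does not cover
concentrations that grow without bound.

\appendix
\section{Proofs}
\label{app:proofs}
\subsection{Regularity}
\label{app:regular}
If $r=A(\kappa)$, then $C=rA^{-1}(r)$. Thus \eqref{eq:score} says that
$F=\log(G\circ W)$, where
\[
 G(w)=\sqrt{1+\|w\|^2}-\xi^\top w>0,\qquad
 W\{ru(\mu)\}=h(r)u(\mu),\qquad h(r)=\sqrt{rA^{-1}(r)} .
\]
The factors $r$ and $A^{-1}(r)$ are smooth and positive with positive
derivatives, so the same is true of $h$. Hence $W$ and $F$ are smooth on $M$.
The Jacobian $J$ of $W$ multiplies $u$ by $h'(r)$ and $u_\perp$ by $h(r)/r$,
so it is invertible. With $w=W(m)$,
\begin{equation}
 \nabla F(m)=\frac1{G(w)}\,J^\top
 \left(\frac{w}{\sqrt{1+\|w\|^2}}-\xi\right)\ne0,
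 \label{eq:gradient}
\end{equation}
because the first vector in parentheses has length less than one and
$\|\xi\|=1$.

Now let $q=\nabla F(m)$ and let $X$ be a random unit vector with covariance
$\Sigma$. If $q^\top\Sigma q=\Var(q^\top X)=0$, then $X$ lies almost surely
on a line, which contains at most two points of the circle.
Proposition~\ref{prop:regular} follows. \qed

\subsection{The normal limit}
\label{app:normal}
\emph{One group.} Put $q_g=\nabla F(m_g)$, $\Sigma_g=\Cov(X_{g1})$ and
$\sigma_g^2=q_g^\top\Sigma_gq_g$, which is positive by
Proposition~\ref{prop:regular}. Since $E\|\widehat m_g-m_g\|^2\le1/n_g$, we
have $\widehat m_g-m_g=O_p(n_g^{-1/2})$. In particular $\widehat m_g\in M$
with probability tending to one; otherwise set $F(\widehat m_g)$ and
$\widehat q_g$ to zero. Differentiability of $F$ and the univariate central
limit theorem give
\begin{equation}
 T_g:=\frac{\sqrt{n_g}\,\{F(\widehat m_g)-F(m_g)\}}{\sigma_g}
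 =\frac1{\sqrt{n_g}}\sum_{j=1}^{n_g}\frac{q_g^\top(X_{gj}-m_g)}{\sigma_g}
 +o_p(1)\Rightarrow N(0,1).
 \label{eq:one}
\end{equation}
By the law of large numbers, \eqref{eq:q} and the continuity of $\nabla F$,
\begin{equation}
 V_g:=\widehat\sigma_g^2/\sigma_g^2\xrightarrow{p}1 .
 \label{eq:ratio}
\end{equation}

\emph{Two groups.} Define positive weights by
$c_g^2=(\sigma_g^2/n_g)/(\sigma_1^2/n_1+\sigma_2^2/n_2)$. Then
$c_1^2+c_2^2=1$ and
\[
 \frac{\widehat\Delta_\beta-\Delta_\beta}{\widehat s_\beta}
 =\frac{c_1T_1-c_2T_2}{(c_1^2V_1+c_2^2V_2)^{1/2}} .
\]
By \eqref{eq:ratio}, the denominator on the right tends to one in
probability, so $P(\widehat s_\beta>0)\to1$. Every sequence of sample sizes
with $\min(n_1,n_2)\to\infty$ has a subsequence on which $(c_1,c_2)$
converges to a unit vector. Along it the numerator converges to $N(0,1)$, by
\eqref{eq:one} and the independence of $T_1$ and $T_2$. So does the ratio, by
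Slutsky's lemma. The limit is the same for every such subsequence, which
proves Theorem~\ref{thm:normal}. \qed

\section{Concentrations near zero}
\label{app:zero}
\subsection{Regularity at the origin}
The function $A$ is odd and real analytic on $\mathbb R$, with $A'(0)=1/2$.
Near zero its inverse therefore has the form $A^{-1}(r)=r\,p(r^2)$, with $p$
analytic and $p(0)=2$. Thus $W(m)=\sqrt{p(\|m\|^2)}\,m$ extends smoothly to
the origin, where its Jacobian is $\sqrt2$ times the identity. Equation
\eqref{eq:gradient} and Proposition~\ref{prop:regular} now hold on the whole
open unit disk, with $F(0)=0$ and $\nabla F(0)=-\sqrt2\,\xi$.

\subsection{Varying parameters}
We use the usual sequence argument for a uniform delta method; see
\citet[Section~3.4]{vaart1998} and \citet{kasy2015}. Suppose that
Corollary~\ref{cor:uniform} fails. Then the supremum over $x$ stays above
some $\varepsilon>0$ along a sequence of parameters and sample sizes with
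$\min(n_1,n_2)\to\infty$. By compactness we may assume that the parameters
converge. Then $m_g$ and $\Sigma_g$ converge to the mean $m_g^*$ and
covariance of a law \eqref{eq:model} with concentration in $[0,K]$. Hence
$q_g$ converges and $\sigma_g$ has a positive limit.

The bound $E\|\widehat m_g-m_g\|^2\le1/n_g$ still holds. By continuity at
$m_g^*$, the supremum of $\|\nabla F-q_g\|$ on the segment from $m_g$ to
$\widehat m_g$ is $o_p(1)$. The mean value theorem then gives the expansion
in \eqref{eq:one}. Its summands are independent and uniformly bounded, with
mean zero and variance one, so Lindeberg's theorem gives the limit in
\eqref{eq:one}. Chebyshev's inequality gives
$\widehat\Sigma_g-\Sigma_g=o_p(1)$, and \eqref{eq:ratio} follows.

The two-group step of Appendix~\ref{app:normal} applies unchanged, so the
ratio converges to $N(0,1)$ along the sequence. Since $\Phi$ is continuous,
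the distribution functions converge uniformly in $x$. This contradiction
proves Corollary~\ref{cor:uniform}. \qed

\end{document}
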